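# On the Memorization Ratio of Consistency Distillation with Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency distillation has been observed to reduce memorization, and the existing explanation uses a student with frozen random features. We study a student that trains both of its layers and has more neurons than there are training points. The teacher is the exact empirical score of $n$ nearly orthogonal points, so each of its samples is a copy. The student is a two-layer tanh network with $n^\alpha$ neurons, where $\alpha>1$ is not an integer. It is trained to optimality on a fixed number of noise levels that avoid one critical level.

We determine the limiting generator, which depends only on $k=\lfloor\alpha\rfloor$. Its samples are explicit random combinations of training points, and its squared distance from the teacher is $2^{-k}$. Its memorization ratio converges to a constant $\theta_k\in(0,1)$, with $\theta_k\to1$ as $k\to\infty$. The error bound $2^{-k}$ holds for every activation of polynomial growth and for unbounded weights. The proof expands the teacher's sampling map in Poisson chaos and shows that interactions among $r$ training points cost $n^{r+o(1)}$ neurons.

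## 1 Introduction

A diffusion model that fits its training objective exactly can only return training points. Consistency distillation (Song et al., 2023) trains a one-step student to reproduce such a model's map from noise to samples, so a perfect student would copy as often as its teacher. Jiang and Zou (2026) found that actual students copy much less, and that the amount depends on network capacity. They analyzed the curvature of the distillation loss at one noise level, with the first layer frozen at random. They left the role of architectural realizability open.

A student with a trainable first layer can assign a neuron to each training point. With $n$ neurons it can generate the empirical distribution to arbitrary accuracy, so it does not lack storage. This leads to the question:

> *If the student has room to store the whole training set, what fraction of its samples are copies?*

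Our results are as follows.

- **The memorization ratio is a staircase.** For widths between $n^{k+\delta}$ and $n^{k+1-\delta}$, all optimally trained students converge to the same generator. Their memorization ratio tends to an explicit constant $\theta_k\in(0,1)$.
- **The remaining samples are blends of training points.** On the first plateau, about 11% of samples meet the standard copy criterion. About 85% have cosine similarity at least $1/\sqrt2$ with a training point.
- **The cause is an exact depth separation.** The best two-layer approximation of the teacher's map with $n^\alpha$ neurons has limiting squared error $2^{-\lfloor\alpha\rfloor}$. The same holds for the one-hot argmax of $n$ independent Gaussians.

## 2 Related Work

**Memorization and distillation.** Memorization by score models has been analyzed for random features and kernels (George et al., 2025; Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026). The critical noise level below corresponds to the collapse time of Biroli et al. (2024). Zeno et al. (2025) showed that flows of minimum-norm shallow denoisers on orthogonal data can end at sums of training points. For one-step generators, Salmona et al. (2022) gave obstructions in terms of the Lipschitz constant.

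Besides Jiang and Zou (2026), the closest work is Agarwal and Kim (2026). They note that the empirical flow map is a discontinuous lookup table, which no continuous network represents exactly. They find experimentally that networks regressed onto it produce new samples. Neither paper computes a student's approximation error, output law or memorization ratio.

**Lower bounds for shallow networks.** Eldan and Shamir (2016) separated two layers from three. Safran et al. (2023) proved that approximating the maximum on $[0,1]^d$ to accuracy $d^{-c\ell}$ takes $d^\ell$ neurons, if the weights are exponentially bounded. Bortolotto et al. (2026) treat Gaussian inputs, also with a parameter bound. Dogariu and Bruna (2026) bound the width of score networks through ranks of Hermite coefficients.

Our lower bound is also a rank argument, in the tradition of the partial-derivative method (Nisan and Wigderson, 1996). We combine it with a Poisson chaos expansion, which yields matching exponents, the exact error and the optimizer. Our upper bound uses the construction of Mhaskar (1996). The Poisson limit for weakly correlated Gaussian extremes is classical (Berman, 1964).

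## 3 Definitions and Preliminaries

### 3.1 The Memorizing Teacher

Let $x_1,\dots,x_n\in\mathbb R^d$ be the training set, and put
$$u_\nu=x_\nu/\sqrt d,\qquad L=\log n,\qquad \tau=\sqrt{2L}.$$
Outputs are measured on the scale of the $u_\nu$. All limits are taken as $n\to\infty$.

**Assumption 3.1.** There is $\mu=\mu_n>0$ with $\mu L^2\to0$ such that $|\langle u_\nu,u_{\nu'}\rangle-\delta_{\nu\nu'}|\le\mu$ for all $\nu,\nu'$.

Standard Gaussian data satisfy this with probability tending to one when $\log^5n=o(d)$. This includes the proportional regime $n\asymp d$ of Jiang and Zou.

The forward process is $e^{-t}x_\nu+\sqrt{\Delta_t}\,\xi$, where $\Delta_t=1-e^{-2t}$, the label $\nu$ is uniform, and $\xi\sim\gamma_d=\mathcal N(0,I_d)$. Dividing by $\sqrt{\Delta_t}$ gives
$$y=su_\nu+\xi,\qquad s=\sqrt d\,e^{-t}/\sqrt{\Delta_t}.$$
Let $P_s$ be the law of $y$, so that $P_0=\gamma_d$. Write $\|\cdot\|_s$ for the norm of $L^2(P_s)$. With the exact empirical score, the probability flow ODE becomes
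$$\frac{dy}{ds}=\sum_\nu\pi_\nu u_\nu,\qquad \pi_\nu=\frac{e^{sb_\nu}}{\sum_je^{sb_j}},\qquad b_\nu=\langle u_\nu,y\rangle-\frac s2|u_\nu|^2. \tag{1}$$
The teacher is thus one softmax layer with $n$ units, and $\pi$ is the posterior law of the label. The flow $\Phi_{s\to s'}$ of (1) carries $P_s$ to $P_{s'}$.

The teacher's *consistency function* is
$$F_s(y)=\lim_{s'\to\infty}\Phi_{s\to s'}(y)/s'.$$
The limit exists almost surely, because $\frac{d}{ds}(y/s)=-\mathbb E[\xi\mid y]/s^2$ has expected norm at most $\sqrt d/s^2$. Its law is uniform on $\{u_\nu\}$, and $F_s=F_{s'}\circ\Phi_{s\to s'}$.

### 3.2 Consistency Distillation

A *two-layer network with $p$ neurons* is a map
$$f(y)=v_0+Ay+\sum_{j=1}^pv_j\,\sigma(\langle w_j,y\rangle+\beta_j),\qquad v_j,w_j\in\mathbb R^d,$$
where $\sigma$ is measurable with polynomial growth. All parameters, including the skip matrix $A$, are unrestricted. Let $\mathcal N_p$ be this class with $\sigma=\tanh$.

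Fix noise levels $s_1>\dots>s_N=0$. The student has a network $f_m\in\mathcal N_p$ for each level. Its stop-gradient targets and losses are
$$Y_1=F_{s_1},\qquad Y_m=f_{m-1}\circ\Phi_{s_m\to s_{m-1}}\quad(m\ge2),\qquad \mathcal L_m(f)=\|f-Y_m\|_{s_m}^2.$$
The first target encodes the identity boundary condition at zero noise. The student is *converged* if
$$\mathcal L_m(f_m)\le\inf_{f\in\mathcal N_p}\mathcal L_m(f)+o(1)\quad\text{for every }m.$$

Fix $\varepsilon\in(0,1)$. A level $s$, which may depend on $n$, is *subcritical* if $s\le(1-\varepsilon)\tau$ and *supercritical* if $s\ge(1+\varepsilon)\tau$.

**Assumption 3.2.** The number $N\ge1$ is fixed, and every $s_m$ is subcritical or supercritical.

For example, any fixed grid of diffusion times ending at $t=\infty$ qualifies when $\log n=o(d)$.

The student's sample is $f_N(z)$ with $z\sim\gamma_d$. Following Yoon et al. (2023), a sample is a *copy* if the ratio of its distances to the nearest and second-nearest training points is below $1/3$. The *memorization ratio* $\mathrm{Mem}(f_N)$ is the probability of a copy. The teacher's ratio is $1$.

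## 4 Memorization of the Distilled Student

### 4.1 The Staircase

For $y\in\mathbb R^d$, let
$$Z_\nu(y)=\langle u_\nu,y\rangle,\qquad T_\nu(y)=n\,Q(Z_\nu(y)),$$
where $Q$ is the standard Gaussian upper tail. Order the labels so that $T_{(1)}<T_{(2)}<\cdots$. Then $u_{(1)}$ is the training point best aligned with $y$. Define
$$c^{[k]}_j(t)=e^{-t}\sum_{\substack{a,l\ge0\\a+l<k}}(-1)^l\binom{j-1}{l}\frac{t^a}{a!},\qquad F^{[k]}(y)=\sum_{j=1}^nc^{[k]}_j(T_{(j)})\,u_{(j)}. \tag{2}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and put $c^{[k]}=(c_j^{[k]}(\Gamma_j))_{j\ge1}$. Let $\theta_k$ be the probability that $c^{[k]}$ is a copy when the training set is the standard basis $e_1,e_2,\dots$ of $\ell^2$.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $p=n^{\alpha+o(1)}$ with $\alpha>1$ not an integer, and put $k=\lfloor\alpha\rfloor$. Every converged student satisfies the following.*

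1. *At supercritical levels, $\|f_m-F_{s_m}\|_{s_m}\to0$. At subcritical levels, including the sampling level, $\|f_m-F^{[k]}\|_{s_m}\to0$.*
2. *The loss tends to $2^{-k}$ at the first subcritical level and to $0$ at every other level.*
3. *$\mathrm{Mem}(f_N)\to\theta_k$, where $0<\theta_k<1$ and $1-\theta_k\le2^{3-k}$.*

The proof is in Appendix A.7. At supercritical levels the student is an accurate lookup table for the training set. The whole reduction in copying occurs in the step that crosses $s=\tau$.

### 4.2 The First Plateau

For $k=1$, the limiting sample is $\sum_je^{-\Gamma_j}u_{(j)}$. Let $S=\sum_je^{-2\Gamma_j}$, and let $\gamma_E$ be Euler's constant.

**Corollary 4.2.** *In Theorem 4.1, let $1<\alpha<2$. The largest cosine similarity between $f_N(z)$ and a training point converges in law to $(1+S)^{-1/2}$. For $\rho\in[1/\sqrt2,1]$, it exceeds $\rho$ with limiting probability*
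$$2e^{-\gamma_E/2}\sqrt{(\rho^{-2}-1)/\pi}.$$
*Moreover, with $U,V$ uniform on $(0,1)$ and $U,V,S$ independent,*
$$\theta_1=\mathbb P\Big(4\big(1+V^2(1+S)\big)U^2-(9-V)U+4<0\Big).$$

At $\rho=1/\sqrt2$ the first probability is about $0.85$. A rough numerical evaluation of the second gives $\theta_1\approx0.11$. A low distance-based memorization ratio is therefore compatible with most samples closely resembling a training point.

### 4.3 The Roles of the Objective and of Depth

**Proposition 4.3.** *Under Assumption 3.1, for every $\delta>0$ and all large $n$:*

1. *some $f\in\mathcal N_n$ has $\mathrm{Mem}(f)\ge1-\delta$ and an output law within $\delta$ of the empirical law in $W_2$;*
2. *some tanh network with two hidden layers and $O_\delta(n)$ neurons has $\|f-F_0\|_0\le\delta$.*

Both results of Sections 4.2 and 4.3 are proved in Appendix A.8. The staircase thus arises from asking a shallow student to match the teacher's *pairing* of noise with samples. Matching only the teacher's distribution is easy.

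## 5 Theoretical Analysis

Assumption 3.1 is in force throughout this section. We decompose the teacher's map by the number of training points that interact, then find the cost of each component.

### 5.1 Poisson Expansion of the Consistency Function

Let $\eta=\{\Gamma_j\}$, and let $\eta(t)$ be the number of its points in $(0,t]$. A *field* is a function $\varphi(t,\eta)$ of a point and a configuration. It defines a map
$$[\varphi](y)=\sum_\nu\varphi\big(T_\nu,\{T_{\nu'}\}_{\nu'\ne\nu}\big)\,u_\nu.$$
Let $\mathcal H$ be the Hilbert space of fields with norm
$$\|\varphi\|_{\mathcal H}^2=\int_0^\infty\mathbb E\,\varphi(t,\eta)^2\,dt=\mathbb E\sum_j\varphi(\Gamma_j,\eta\setminus\{\Gamma_j\})^2.$$
The second equality is Mecke's formula. We have $\mathcal H=\bigoplus_{r\ge1}\mathcal H_r$, where $\mathcal H_r$ is the tensor product of $L^2(dt)$ with the $(r-1)$-th Poisson chaos.

A field is *simple of order $r$* if
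$$\varphi(t,\eta)=\psi_1(t)\sum_{t_2,\dots,t_r\in\eta\ \text{distinct}}\psi_2(t_2)\cdots\psi_r(t_r),$$
where $\psi_j\in C_c^\infty(0,\infty)$ and $\int\psi_j=0$ for $j\ge2$. We also use
$$\varphi^*(t,\eta)=\mathbf 1\{\eta(t)=0\},\qquad \varphi^{[k]}(t,\eta)=c^{[k]}_{\eta(t)+1}(t).$$
These satisfy $[\varphi^*]=u_{(1)}$ and $[\varphi^{[k]}]=F^{[k]}$. A finite linear combination of fields of these three types is *admissible*.

**Lemma 5.1.** *Simple fields of order $r$ span a dense subspace of $\mathcal H_r$. The component of $\varphi^*$ in $\mathcal H_r$ has squared norm $2^{-r}$, and the first $k$ components sum to $\varphi^{[k]}$.*

**Lemma 5.2.** *Let $\varphi$ be admissible, $s$ subcritical and $z\sim\gamma_d$.*

1. *The coefficients of $[\varphi](z)$, ordered by increasing $T_\nu$, converge in law in $\ell^1$ to $(\varphi(\Gamma_j,\eta\setminus\{\Gamma_j\}))_j$.*
2. *We have $\mathbb E|[\varphi](y)-[\varphi](z)|^2\to0$, both for $y=su_\nu+z$ with an independent uniform label $\nu$, and for $y=\Phi_{0\to s}(z)$.*
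3. *We have $\|[\varphi]\|_s\to\|\varphi\|_{\mathcal H}$.*

**Lemma 5.3.** *If $s$ is subcritical, then $\|F_s-[\varphi^*]\|_s\to0$. If $s$ is supercritical, then $\inf_{f\in\mathcal N_n}\|f-F_s\|_s\to0$.*

The proofs are in Appendices A.1–A.3.

### 5.2 The Cost of an Interaction

**Lemma 5.4.** *Let $k\ge1$, $\delta>0$, and let $s$ be subcritical. If $p\ge n^{k+\delta}$, then $\inf_{f\in\mathcal N_p}\|f-F^{[k]}\|_s\to0$.*

**Lemma 5.5.** *Let $\varphi$ be simple of order $r$. Every two-layer network $f$ with $p$ neurons satisfies*
$$|\langle f,[\varphi]\rangle_0|\le\Big(o(1)+C_\varphi L\sqrt{p/n^r}\Big)\|f\|_0.$$
*The $o(1)$ term does not depend on $p$, the weights or the activation.*

The proofs are in Appendices A.4 and A.5. Lemma 5.5 is the main step. With $o(n^r/L^2)$ neurons, a network cannot even correlate with an interaction of order $r$. The nonconvex fitting problem therefore behaves like an orthogonal projection.

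**Theorem 5.6.** *Let $k\ge0$, let $s$ be subcritical, and let $p=o(n^{k+1}/L^2)$. Every sequence of two-layer networks with $p$ neurons and bounded $\|f\|_s$ satisfies*
$$\|f-F_s\|_s^2=\|f-F^{[k]}\|_s^2+2^{-k}+o(1). \tag{3}$$
*Consequently, if $p=n^{\alpha+o(1)}$ with $\alpha>0$ not an integer, then*
$$\inf_{f\in\mathcal N_p}\|f-F_s\|_s^2\longrightarrow2^{-\lfloor\alpha\rfloor}.$$

The proof is in Appendix A.6. Taking $u_\nu=e_\nu$ and $s=0$ gives the statement about the Gaussian argmax.

## 6 Conclusion and Discussion

An optimally distilled two-layer student stores the training set, yet copies in only a constant fraction of its one-step samples. That fraction depends only on the integer part of $\log p/\log n$. The remaining samples are combinations of training points, so the reduction in copying implies neither privacy nor generalization.

The results concern optimal fits under squared loss, with an exact teacher solver and separate weights for each level. They do not address gradient dynamics, and the construction in Lemma 5.4 uses large weights. By Proposition 4.3, the constants should not be read as predictions for deep networks.

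We do not determine the memorization ratio at integer $\alpha$, for growing $N$, or for grids that resolve the window $s=(1+o(1))\tau$. One conclusion holds for every grid and every training method. If $p=o(n^{k+1}/L^2)$, then (3) and the triangle inequality give $\sum_m\mathcal L_m(f_m)^{1/2}\ge2^{-k/2}-o(1)$.

## A Proofs

Constants may depend on $\varepsilon$, $k$, $r$ and the field under consideration. "With high probability" means with probability tending to one. We write $n^{-\omega(1)}$ for a quantity that decays faster than every power of $n$.

For a tuple $I=(i_1,\dots,i_r)$ of distinct labels, let $U_I$ be the matrix with columns $u_{i_j}$. Put $G_I=U_I^\top U_I$ and $Z_I(y)=U_I^\top y$. Then $\|G_I-\mathrm{Id}\|\le r\mu$.

The hazard rate $-(\log Q)'(a)$ is at most $1+\max(a,0)$. It equals $(1+o(1))\tau$ when $nQ(a)$ stays in a compact subset of $(0,\infty)$.

### A.1 Proof of Lemma 5.1

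We use the Poisson chaos expansion (Last and Penrose, 2017, Chapters 12 and 18). Every square-integrable functional $X(\eta)$ is the orthogonal sum $\sum_mI_m(\mathbb E D^mX)/m!$. Here $D$ is the add-one-point difference, and $I_m$ is the multiple integral against the compensated process. For symmetric kernels, $\mathbb E I_m(g)^2=m!\|g\|^2$.

When $\psi_2,\dots,\psi_r$ have zero integral, all compensator terms vanish. A simple field therefore equals $\psi_1(t)I_{r-1}(\psi_2\otimes\dots\otimes\psi_r)$. Zero-integral functions in $C_c^\infty(0,\infty)$ are dense in $L^2(0,\infty)$, because an integral can be cancelled by a long, flat bump of small norm. This proves density.

For $X=\mathbf 1\{\eta(t)=0\}$ we have $\mathbb ED^mX=(-1)^me^{-t}\mathbf 1_{(0,t]}^{\otimes m}$. Its $m$-th chaos component is
$$\frac{(-1)^me^{-t}}{m!}I_m\big(\mathbf 1_{(0,t]}^{\otimes m}\big)=e^{-t}\sum_{a+l=m}(-1)^l\binom{\eta(t)}l\frac{t^a}{a!}.$$
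The squared $\mathcal H$-norm of this field is $\int_0^\infty e^{-2t}t^m/m!\,dt=2^{-m-1}$. Setting $r=m+1$ and comparing with (2) completes the proof. ∎

### A.2 Proof of Lemma 5.2

**Poisson limit.** On $[-L,L]^r$, the density of $Z_I(z)$ is $1+O(\mu L^2)$ times the standard Gaussian density. Both laws give the complement mass $O(e^{-L^2/3})$. Hence, uniformly in $I$ and in Borel sets $B_j\subset(0,n)$,
$$\mathbb P(T_{i_j}\in B_j\text{ for all }j)=(1+o(1))\prod_j\frac{|B_j|}n+O(e^{-L^2/3}). \tag{4}$$

The factorial moment measures of $\{T_\nu(z)\}$ thus converge on every $(0,R]$ to those of $\eta$. It follows that $(T_{(j)})_{j\le J}$ converges in law to $(\Gamma_j)_{j\le J}$ for each $J$. By the hazard rate estimate, the $J$ largest $Z_\nu$ are $(1+o_P(1))\tau$. Their gaps, multiplied by $\tau$, converge in law to positive random variables.

Let $\eta_y(t)=\#\{\nu:T_\nu(y)\le t\}$. For $y\sim P_0$, (4) also gives
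$$\mathbb E\,\eta_y(t)^q\le C_qt^q\qquad(t\ge1,\ q\in\mathbb N). \tag{5}$$
For $y=su_\nu+z$, each $Z_j$ with $j\ne\nu$ differs from its value at $z$ by at most $\mu s=o(1/\tau)$. So $\eta_y(t)\le1+\eta_z(2t)$ for $t\ge1$, and (5) holds under $P_s$ too.

**Part 1.** Let $c$ be the coefficient vector of $[\varphi]$. Each ordered coefficient is a function of $(T_{(j)})_j$ that is continuous at sequences tending to infinity. It remains to control the tails, which we do for each type of field.

- For a simple field, there is $R_0$ such that $c_\nu=0$ when $T_\nu>R_0$, and $|c|_1\le C\eta_y(R_0)^r$.
- For $\varphi^*$, the ordered coefficient vector is $e_1$.
- For $\varphi^{[k]}$, definition (2) gives, for integers $R\ge0$,
$$|c_j^{[k]}(t)|\le Ce^{-t/2}j^k,\qquad\sum_{T_\nu>R}|c_\nu|\le C\sum_{m\ge R}e^{-m/2}\eta_y(m+1)^{k+1}. \tag{6}$$

By (5) and Minkowski's inequality, the tails are uniformly small and $\mathbb E|c|_1^4$ is bounded. This holds under both $P_0$ and $P_s$, and it proves part 1.

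**Part 2.** In both couplings $y$ has law $P_s$. It suffices to show that, for each $J$, the $J$ smallest $T$-values have the same ordered labels at $y$ and $z$ with high probability, and differ by $o_P(1)$. Continuity and the tail bounds then give convergence in probability, and the fourth moments give convergence in $L^2$.

For $y=su_\nu+z$, the value $Z_\nu$ is below $(1-\varepsilon/2)\tau$ at both points with high probability. All other values move by $o(1/\tau)$, which is negligible compared with the gaps. This gives the required property.

For the flow, (1) gives $|dZ_j/ds|\le\pi_j+\mu$. Since $\pi$ is the posterior law of the label, at each level $s'\le s$ we have
$$\big(\mathbb E\max_j\pi_j\big)^2\le\mathbb E\sum_j\pi_j^2=\mathbb E\,\pi_\nu,$$
where the last expectation is taken at the point $s'u_\nu+\xi$. At that point,
$$b_j-b_\nu=\langle u_j-u_\nu,\xi\rangle-\tfrac{s'}2|u_j-u_\nu|^2. \tag{7}$$

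The median of $\max_jZ_j(\xi)$ is $(1+o(1))\tau$. By Gaussian concentration, outside an event of probability $O(n^{-c})$ for some $c>0$,
$$|Z_\nu(\xi)|\le\varepsilon\tau/4,\qquad\max_jZ_j(\xi)\ge(1-\varepsilon/4)\tau,\qquad\max_j|Z_j(\xi)|\le2\tau.$$
These inequalities imply that some $j$ has $b_j-b_\nu\ge\varepsilon\tau/3$. So $\pi_\nu\le e^{-\varepsilon\tau/3}$ when $s'\ge1$. When $s'\le1$, they give $\pi_\nu\le e^{5\tau}/n$. Integrating over $s'$,
$$\mathbb E\max_j|Z_j(y)-Z_j(z)|\le\mu\tau+C\tau e^{-\varepsilon\tau/6}=o(1/\tau).$$
This proves part 2.

**Part 3.** Assumption 3.1 gives
$$\Big|\sum_\nu c_\nu u_\nu\Big|^2=|c|_2^2+O(\mu|c|_1^2). \tag{8}$$
Part 1 and uniform integrability prove the claim for $s=0$. Part 2 extends it to subcritical $s$. ∎

### A.3 Proof of Lemma 5.3

We first prove a deterministic claim for large $n$. Suppose that at level $s$ we have $b_i\ge b_j+\delta$ for all $j\ne i$, where $\delta>0$ and $\delta^2\ge12\mu\log(4n)$. Then $F_s(y)=u_i$.

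Indeed, (1) gives
$$\tfrac d{ds}(b_i-b_j)\ge\pi_i-\pi_j-3\mu.$$
While $i$ leads, $\pi_i\ge\pi_j$. After a further time $2\log(4n)/\delta$, its lead is therefore still at least $\delta/2$. From then on, a lead of $\delta/2$ forces $\pi_i\ge4/5$, so all gaps increase. Hence $\pi_i\to1$ and $y/s\to u_i$.

**Subcritical levels.** At $s=0$ the lead $Z_{(1)}-Z_{(2)}$ is of order $1/\tau$ in probability, while $\sqrt{\mu L}=o(1/\tau)$. So $F_0=[\varphi^*]$ with high probability. Both maps are bounded, so $\|F_0-[\varphi^*]\|_0\to0$. The identity $F_s\circ\Phi_{0\to s}=F_0$ and Lemma 5.2(2) give the result for subcritical $s$.

**Supercritical levels.** Let $y=su_\nu+\xi$. By (7), the label $\nu$ leads by at least $\varepsilon\tau/2$ with high probability, and then $F_s(y)=u_\nu$. Consider
$$g(y)=\sum_j\mathbf 1\{Z_j(y)>(1+\varepsilon/2)\tau+\mu s\}\,u_j.$$
Unit $\nu$ is active with high probability. Any other active unit has $Z_j(\xi)>(1+\varepsilon/2)\tau$. By (4), the number of such units tends to zero in $L^2$. Thus $\|g-F_s\|_s\to0$. Replacing the indicators by steep, affinely rescaled tanh units completes the proof. ∎

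### A.4 Proof of Lemma 5.4

By Lemmas 5.1 and 5.2(3), it suffices to approximate $[\varphi]$ with $o(n^{k+\delta})$ neurons when $\varphi$ is simple of order $r\le k$. Write
$$[\varphi]=\sum_Iu_{i_1}\prod_{j=1}^rg_j(Z_{i_j}),\qquad g_j(a)=\psi_j(nQ(a)).$$

For every $m$, we have $\|g_j^{(m)}\|_\infty\le C_m\tau^m$. Project $g_j$ onto polynomials of degree at most $D=\lfloor n^{\delta/(2k)}\rfloor$ in $L^2(\mathcal N(0,2))$. The error is at most $C_m(\tau/\sqrt D)^m$ for every $m$, so it is $n^{-\omega(1)}$.

Under $P_s$, the vector $Z_I$ is a mixture of Gaussians with covariance $G_I$ and means of norm at most $2\tau$. Its density relative to $\mathcal N(0,2\,\mathrm{Id})$ is at most $Ce^{4\tau^2}=Cn^8$. Replacing the $g_j$ by their projections therefore changes each product by $n^{-\omega(1)}$ in $L^2(P_s)$. The same bound holds for the whole sum.

It remains to realize a polynomial of degree at most $M=rD$ in $r$ variables. Homogeneous polynomials of degree $M$ are spanned by the $M$-th powers of at most $(M+1)^{r-1}$ linear forms. By differentiation, lower powers of the same forms span all lower degrees.

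Choose $\beta$ at which no derivative of tanh vanishes. Divided differences of $\tanh(wa+\beta)$ at $w=0,h,\dots,Mh$ converge, as $h\to0$, to nonzero multiples of $1,a,\dots,a^M$. They are dominated by a polynomial, so they converge in $L^2(P_s)$. Hence $(M+1)^r$ neurons per tuple give arbitrary accuracy. The total is $O(n^{k+\delta/2})$. ∎

### A.5 Proof of Lemma 5.5

Norms of functions in this proof are Gaussian $L^2$ norms unless marked otherwise.

For a linear map $M:\mathbb R^a\to\mathbb R^b$, let $\widehat M$ act as $M^{\otimes m}$ on Hermite components of degree $m$. This is second quantization (Janson, 1997, Chapter 4). It respects products and adjoints, and has norm at most $\max(1,\|M\|)^D$ on polynomials of degree at most $D$. If $O$ has orthonormal columns, then $\widehat Og=g(O^\top\cdot)$.

Write $U_I=O_IG_I^{1/2}$. On polynomials of degree at most $rL^2$,
$$\|\widehat U_I-\widehat O_I\|\le(1+r\mu)^{rL^2}-1=o(1). \tag{9}$$
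Let $\mathcal E\subset L^2(\gamma_1)$ be spanned by the Hermite polynomials with degrees in $[L/16,L^2]$.

**Step 1: Different sets of labels are almost orthogonal.** Suppose the $r$-tuples $I,I'$ have different underlying sets. We claim that if $w\in\mathcal E^{\otimes r}$ and $g$ depends only on $Z_{I'}$, then
$$|\langle\widehat U_Iw,g\rangle|\le n^{-\omega(1)}\|w\|\|g\|. \tag{10}$$

The left side is at most $\|\widehat Mw\|\|g\|$, where $M=O_{I'}^\top U_I$. Choose a label of $I$ that is absent from $I'$. The corresponding column of $M$ has norm at most $2\sqrt r\mu$.

Write $M=M'\Delta$, where $\Delta$ is diagonal, with entry $\mu L^2$ in that position and $1$ elsewhere. Then $\|M'\|\le1+C/L^2$, so $\widehat{M'}$ has bounded norm on degrees at most $rL^2$. Also,
$$\|\widehat\Delta w\|\le(\mu L^2)^{L/16}\|w\|=n^{-\omega(1)}\|w\|.$$
This proves (10).

Define $\mathcal S:\bigoplus_I\mathcal E^{\otimes r}\to L^2(\gamma_d)$ by $\mathcal S(w_I)_I=\sum_I\widehat U_Iw_I$. Each tuple shares its underlying set with exactly $r!$ tuples. The block Schur test, (9) and (10) give
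$$\|\mathcal S\|^2\le r!+o(1). \tag{11}$$

**Step 2: A polynomial replacement.** Put $\rho_j(a)=\sqrt n\,\psi_j(nQ(a))$. For large $n$, we have $\langle\rho_i,\rho_j\rangle=\int\psi_i\psi_j$.

Since $\|\rho_j'\|^2\le CL$, the squared Hermite mass of $\rho_j$ above degree $L^2$ is $O(1/L)$. Hypercontractivity states that $\|g\|_{L^4}\le3^{D/2}\|g\|$ for polynomials of degree at most $D$. By duality, the part of $\rho_j$ below degree $L/4$ has norm at most
$$3^{L/8}\|\rho_j\|_{L^{4/3}}\le C\,3^{L/8}n^{-1/4}\to0.$$
Let $q_j$ be the part of $\rho_j$ with degrees in $[L/4,L^2]$. Put $\rho=\bigotimes_j\rho_j$ and $q=\bigotimes_jq_j$. Then $\|\rho-q\|\to0$. We compare
$$[\varphi]=n^{-r/2}\sum_Iu_{i_1}\rho(Z_I)\qquad\text{with}\qquad W=n^{-r/2}\sum_Iu_{i_1}\widehat U_Iq.$$

Suppose that $Z_I$ or $O_I^\top z$ lies in the support of $\rho$. Then the two vectors differ by $O(\mu\tau)=o(1/\tau)$, and $O_I^\top z$ lies in a box of Gaussian measure $O(n^{-r})$. Since $|\nabla\rho|\le Cn^{r/2}\tau$, we obtain $\|\rho(Z_I)-\widehat O_I\rho\|=O(\mu\tau^2)$. Together with (9), this gives, uniformly in $I$,
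$$\|\rho(Z_I)-\widehat U_Iq\|\to0. \tag{12}$$

Now expand $\langle[\varphi],W\rangle$ and $\|W\|^2$ over pairs $I,I'$. Pairs with different underlying sets are negligible by (10). For the other pairs, use (12) and $\langle u_{i_1},u_{i_1'}\rangle=\delta_{i_1i_1'}+o(1)$. Both quantities converge to
$$\sum_{\lambda\in S_r:\ \lambda(1)=1}\ \prod_j\int\psi_j\psi_{\lambda(j)}=\|\varphi\|_{\mathcal H}^2,$$
where the equality is the chaos isometry. By Lemma 5.2(3), $\|[\varphi]\|^2$ has the same limit. Therefore
$$\|[\varphi]-W\|\to0. \tag{13}$$

**Step 3: Splitting the noise.** Define the isometry
$$(Jg)(z',z'')=g\big((z'+z'')/\sqrt2\big).$$
It is the second quantization of $v\mapsto(v,v)/\sqrt2$, so $J\widehat U_I=(\widehat U_I\otimes\widehat U_I)J$. For the normalized Hermite polynomials $h_a$,
$$Jh_a=\sum_{b=0}^a\sqrt{2^{-a}\tbinom ab}\;h_b\otimes h_{a-b}.$$
If $a\ge L/4$, Chebyshev's inequality shows that the terms with $\min(b,a-b)<L/16$ have total squared mass at most $16/L$. Deleting these terms from each $Jq_j$ gives $\kappa\in\mathcal E^{\otimes r}\otimes\mathcal E^{\otimes r}$ with $\|Jq-\kappa\|\to0$. Put
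$$K=n^{-r/2}\sum_Iu_{i_1}(\widehat U_I\otimes\widehat U_I)\kappa.$$

Expand $\|JW-K\|^2$ over pairs $I,I'$. Pairs with the same underlying set contribute $O(\|Jq-\kappa\|^2)$ in total. Every other pair contributes $n^{-\omega(1)}$ by (10). For the inner products that contain $\kappa$, apply (10) in $z'$ with $z''$ fixed, and then use Cauchy–Schwarz. Hence
$$\|JW-K\|\to0. \tag{14}$$

View an $\mathbb R^d$-valued function $H(z',z'')$ as the operator $g\mapsto\mathbb E_{z''}[H(\cdot,z'')g(z'')]$, acting on polynomials $g$ of degree at most $rL^2$. Its Hilbert–Schmidt norm is at most $\|H\|$. In this notation,
$$K=n^{-r/2}\,(\mathrm{Id}_{\mathbb R^d}\otimes\mathcal S)\Big(\bigoplus_Iu_{i_1}\otimes\kappa\Big)\mathcal S^*.$$
The middle factor is block diagonal with bounded blocks. By (11),
$$\|K\|_{\mathrm{op}}\le Cn^{-r/2}. \tag{15}$$

**Step 4: Networks have low rank.** Let $\tilde f$ be $f$ minus its Hermite components of degrees $0$ and $1$. Then $\tilde f=\sum_{j\le p}v_jg_j(\langle w_j,\cdot\rangle)$ for some scalar functions $g_j$. Also $\|\tilde f\|\le\|f\|$ and $\langle\tilde f,W\rangle=\langle f,W\rangle$.

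The $j$-th summand of the operator $J\tilde f$ depends on its input $g$ only through $\mathbb E[g(z'')\mid\langle w_j,z''\rangle]$. This is a univariate polynomial of degree at most $rL^2$. Hence $J\tilde f$ has rank at most $p(rL^2+1)$, whatever the weights and activation. Its nuclear norm is therefore at most $\sqrt{p(rL^2+1)}\,\|f\|$.

Since $K$ has degree at most $rL^2$ in $z''$, the $L^2$ inner product $\langle J\tilde f,K\rangle$ equals the Hilbert–Schmidt inner product of the two operators. By (15),
$$|\langle J\tilde f,K\rangle|\le CL\sqrt{p/n^r}\,\|f\|.$$
Combining this with (13) and (14) proves the lemma. ∎

### A.6 Proof of Theorem 5.6

Let $R=[\varphi^*-\varphi^{[k]}]$. Lemmas 5.1 and 5.2(3), with polarization, give $\|R\|_0^2\to2^{-k}$ and $\langle R,F^{[k]}\rangle_0\to0$.

The field $\varphi^*-\varphi^{[k]}$ is an $\mathcal H$-limit of finite sums of simple fields of order at least $k+1$. Apply Lemma 5.5 to those simple fields and Lemma 5.2(3) to the remainder. This gives $|\langle f,R\rangle_0|\le o(1)\|f\|_0$, uniformly over networks with $p$ neurons. Expanding the square, we obtain, uniformly in $f$,
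$$\|f-[\varphi^*]\|_0^2=\|f-F^{[k]}\|_0^2+2^{-k}+o(1)(1+\|f\|_0).$$

For each $\nu$, the map $z\mapsto f(su_\nu+z)$ is a network with $p$ neurons. Apply the last identity to these maps and average over $\nu$. By Lemma 5.2(2), we may replace $[\varphi^*](z)$ and $F^{[k]}(z)$ by their values at $su_\nu+z$. By Lemma 5.3, we may then replace $[\varphi^*]$ by $F_s$. This proves (3).

Near-minimizers have bounded norm, because $0\in\mathcal N_p$. The last assertion now follows from Lemma 5.4, or from $F^{[0]}=0$ when $\alpha<1$. ∎

### A.7 Proof of Theorem 4.1

**Parts 1 and 2.** By passing to subsequences, we may assume that the first subcritical index $m_*$ does not depend on $n$. We proceed by induction on $m$. Because the flow transports the marginals, for $m\ge2$,
$$\|Y_m-F_{s_m}\|_{s_m}=\|f_{m-1}-F_{s_{m-1}}\|_{s_{m-1}}.$$

For $m<m_*$, the target is thus within $o(1)$ of $F_{s_m}$. By Lemma 5.3 the optimal loss tends to zero, so $\|f_m-F_{s_m}\|_{s_m}\to0$.

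For $m=m_*$, the target is again within $o(1)$ of $F_{s_m}$, and $\|f_m\|_{s_m}$ is bounded. By Theorem 5.6 the optimal loss tends to $2^{-k}$. Identity (3) then forces $\|f_m-F^{[k]}\|_{s_m}\to0$.

For $m>m_*$, apply Lemma 5.2(2) at the levels $s_m$ and $s_{m-1}$ along one trajectory. With the induction hypothesis, this gives $\|Y_m-F^{[k]}\|_{s_m}\to0$. By Lemma 5.4 the optimal loss tends to zero, so $\|f_m-F^{[k]}\|_{s_m}\to0$.

**Part 3.** Replacing $f_N(z)$ by $F^{[k]}(z)$ changes all distances to training points by $o_P(1)$, uniformly. Write $c=c^{[k]}$. Its entries tend to zero, and its first two entries are positive:
$$c_1=e^{-\Gamma_1}\sum_{a<k}\frac{\Gamma_1^a}{a!},\qquad c_2=e^{-\Gamma_2}\frac{\Gamma_2^{k-1}}{(k-1)!}.$$
So the two smallest of the numbers $|c-e_j|_2^2=|c|_2^2+1-2c_j$ are attained. By (8) and Lemma 5.2(1), they are the joint limit in law of the two smallest squared distances from $f_N(z)$ to the training set.

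The boundary of the copy event has probability zero. To see this, fix $i\ne j$ and condition on $\Gamma_2,\Gamma_3,\dots$. Then $9|c-e_i|_2^2-|c-e_j|_2^2$ is a quadratic in $c_1$ with leading coefficient $8$. The entry $c_1$ is strictly decreasing in $\Gamma_1$, which is uniform on $(0,\Gamma_2)$. Hence $\mathrm{Mem}(f_N)\to\theta_k$.

Next, use the first bound in (6) and let $R\to\infty$. Conditionally on $\Gamma_1<1/R$ and $\Gamma_2>R$, we have $c\to e_1$ in probability. So $\theta_k>0$. Conditionally on $\Gamma_1>R$, we have $c\to0$, and the ratio of distances tends to $1$. So $\theta_k<1$.

Finally, if $|c-e_1|_2<\sqrt2/4$, every other basis vector is at distance greater than $3\sqrt2/4$, and $c$ is a copy. Lemma 5.1 gives $\mathbb E|c-e_1|_2^2=2^{-k}$. By Markov's inequality, $1-\theta_k\le8\cdot2^{-k}$. ∎

### A.8 Proofs of Corollary 4.2 and Proposition 4.3

**Corollary 4.2.** Here $c_j=e^{-\Gamma_j}$. By Theorem 4.1 and Lemma 5.2(1), the largest cosine converges in law to $c_1/|c|_2$. By the renewal property of the Poisson process, this has the law of $(1+S)^{-1/2}$.

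The variable $S$ is the sum of the points of a Poisson process on $(0,1)$ with intensity $dx/(2x)$. It has the generalized Dickman law with parameter $1/2$, whose density on $(0,1]$ is $e^{-\gamma_E/2}/\sqrt{\pi x}$ (Arratia et al., 2003, Chapter 4). Integrating up to $\rho^{-2}-1$ gives the first formula.

For the second formula, write $c_1=U$, $c_2=UV$ and $|c|_2^2=U^2(1+V^2(1+S))$, with an independent copy of $S$. Expanding $9|c-e_1|_2^2<|c-e_2|_2^2$ gives the stated event. ∎

**Proposition 4.3.** Let $a_\nu$ be the Gaussian quantile of order $\nu/n$. The map
$$z\mapsto u_1+\sum_{\nu<n}(u_{\nu+1}-u_\nu)\mathbf 1\{z_1>a_\nu\}$$
has exactly the empirical law. Replacing the indicators by steep tanh units proves part 1.

For part 2, fix $h>0$ and an integer $M$. The first layer computes the threshold units $\mathbf 1\{T_\nu\le mh\}$ for all $\nu$ and $1\le m\le M$. The second-layer unit $(\nu,m)$ has output vector $u_\nu$ and is active when
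$$\mathbf 1\{T_\nu\le mh\}-\mathbf 1\{T_\nu\le(m-1)h\}-\sum_{\nu'\ne\nu}\mathbf 1\{T_{\nu'}\le mh\}>\tfrac12.$$
This network has $2Mn$ units and outputs either $u_{(1)}$ or $0$. It outputs $0$ only if $T_{(1)}>Mh$ or $T_{(2)}-T_{(1)}<h$. The limiting probability of this event is at most $e^{-Mh}+h$. Choose $h$ small and $Mh$ large, replace the thresholds by steep tanh units, and apply Lemma 5.3. ∎
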